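\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[round]{natbib}
\setenumerate{wide}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ep}{\varepsilon}
\newcommand{\op}{\mathrm{op}}
\newcommand{\rr}{\mathfrak{r}}
\newcommand{\us}{\underline{\sigma}}
\newcommand{\LL}[1]{\lVert #1\rVert_{L^2}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Var}{Var}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{algorithm}{Algorithm}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\title{\bf Sharp Confidence Bands for Kernel Ridge Regression\\ without Gaussian Approximation}
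\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We construct valid and sharp uniform confidence bands for kernel ridge regression (KRR) with any bounded kernel, on any covariate space. We assume nothing about eigenvalues, eigenfunctions, entropy, or anti-concentration. At this generality the Gaussian approximation is false, and wild and residual bootstrap bands can have coverage tending to zero. Our bootstrap redraws the low frequencies of the noise and keeps the observed high frequencies. It is consistent for every seminorm of the error, provided that single observations have small influence and the conditional variance is mildly regular. Both conditions disappear if the outcomes are first projected on their low frequencies. The proof rests on a new invariance principle: rotating a vector of independent, bounded, standardized variables by the exponential of an anti-symmetric matrix with short rows nearly preserves the law of each of its seminorms.
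\end{abstract}

\section{Introduction and related work}

Kernel ridge regression can be fitted to rankings, sequences, sets, and graphs as easily as to points on a line. \citet{SV} ask for uniform confidence bands with the same reach. The bands should be \emph{valid}, meaning that they cover at the nominal level, and \emph{sharp}, meaning that a slightly narrower band would not cover above that level.

Under eigenvalue decay, \citet{SV} construct valid and sharp confidence balls in the norm of the reproducing kernel Hilbert space (RKHS). The uniform bands implied by these balls are conservative. To calibrate the supremum directly, they need it to be anti-concentrated on the scale of their Gaussian coupling error, and they leave this condition open for general covariate spaces.

No better Gaussian coupling can close the gap. Proposition~\ref{prop:fail} gives a fixed bounded kernel with a polynomial spectrum, bounded errors of constant variance, and the regression function zero. With the regularization $\lambda=n^{-1/2}$, the Gaussian approximation understates the supremum of the error by a constant factor along a subsequence. So do the residual bootstrap and every wild bootstrap with sub-Gaussian multipliers. The coverage of all these bands tends to zero.

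Our main result is that valid and sharp bands exist nonetheless. The idea is to resample only the noise that cannot be seen. A function of bounded RKHS norm contributes little to the high frequencies of the outcome vector, so the errors at those frequencies are nearly observed. We keep them, together with whatever skewness or discreteness they carry, and redraw the low frequencies. Theorem~\ref{thm:main} shows that this \emph{tapered bootstrap} estimates the law of any seminorm of the KRR error. The bound is nonasymptotic, and its constant does not depend on the kernel, the covariate space, the design, the regularization, or the seminorm. The main condition is of Lindeberg type. In the example above, the tapered band is valid and sharp.

The proof replaces the central limit theorem with a statement about rotations. Only Gaussian product measures are exactly rotation invariant. Theorem~\ref{thm:rot} shows that, as far as seminorms can tell, every bounded and standardized product measure on $\R^d$ is nearly invariant under $e^A$, whenever $A$ is anti-symmetric with rows of length $o(1/\sqrt{\log d})$. Such a rotation can exchange two subspaces of dimension $d/\log^2d$. We use it to exchange the low frequencies of the errors for simulated ones while the high frequencies stay in place.

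Earlier sharp bands for kernel methods need much more structure. \citet{SC} treat splines, and \citet{YBP} assume uniformly bounded eigenfunctions. \citet{CCL} obtain exact bands of nearly minimax width for kernel gradient flow. They assume a H\"older kernel on a compact Euclidean set, polynomial eigenvalue decay, the smallest possible embedding index, and constant variance. Concentration bounds such as those of \citet{Teutsch} allow non-Gaussian noise and give validity, but do not address sharpness. The general tools for uniform inference approximate by a Gaussian law \citep{CCK,EMZ,Bonis,CMU}, as do their recent sharp forms \citep{FSWW,Ling}. By Proposition~\ref{prop:fail}, no such approximation holds under the hypotheses of Theorem~\ref{thm:main}(a). Sign changes do avoid Gaussian approximation and apply in general norms \citep{ABR}, but their exactness requires symmetric errors.

Several ingredients have precedents. The incremental factor in our bands follows \citet{AS} and \citet{SV}. Rotation tests are exact for Gaussian errors \citep{Langsrud}, and small random rotations are used in Stein's method by \citet{CM}. Our proof of Theorem~\ref{thm:rot} was suggested by nonreversible samplers, in which an anti-symmetric drift leaves the target law unchanged \citep{HHS,BFR}. To handle heteroscedasticity we use the Drury--Arveson kernel \citep{Arveson} and the commutator argument of \citet{RW}.

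Section~\ref{sec:model} sets out the model. Section~\ref{sec:bands} gives the bootstrap and its guarantees. Section~\ref{sec:rot} states the rotation theorem. Section~\ref{sec:data} treats set-valued data and preference data. All proofs are in the appendices.

\section{Model and assumptions}\label{sec:model}

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the RKHS norm, $\|\cdot\|_\op$ for the operator norm, and $\LL{T}=(\E T^2)^{1/2}$. For a matrix $M$, $\rho(M)$ is the largest Euclidean length of a row or column, and $[M,M']=MM'-M'M$. The quadratic Wasserstein distance on $\R$ is $W_2$; when its arguments are random variables we mean their laws.

Let $S$ be any set and let $k$ be a positive semidefinite kernel on $S$, scaled so that $k(x,x)\le1$, with RKHS $H$. We observe
\[
Y_i=f_0(X_i)+\ep_i,\qquad i=1,\dots,n,\qquad \|f_0\|\le B.
\]
The design $X_1,\dots,X_n$ is arbitrary, and probabilities are conditional on it unless we say otherwise. The errors are independent and centered, with $|\ep_i|\le\bar\sigma$ and $\E\ep_i^2=\sigma^2(X_i)\ge\us^2>0$. Their laws may be asymmetric and may differ from one observation to the next. The constants $C$ and $n_0$, and those hidden in $\lesssim$, depend only on $(B,\bar\sigma,\us)$.

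\subsection{Background: A linear estimator}

Let $\Phi f=(f(X_i))_{i\le n}$, so that $K=\Phi\Phi^*$ is the kernel matrix. For $\lambda>0$, the KRR fit to a vector $v\in\R^n$ is
\[
\mathcal{A}v=\Phi^*(K+n\lambda)^{-1}v=(\Phi^*\Phi+n\lambda)^{-1}\Phi^*v .
\]
The estimator is $\hat f=\mathcal AY$. Its mean is $\bar f=\mathcal A\Phi f_0$, and $\hat f-\bar f=\mathcal A\ep$.

\subsection{Goal: Validity and sharpness in any seminorm}

Let $\|\cdot\|_*$ be a continuous seminorm on $H$. It may depend on $n$, $\lambda$, and the design. The leading case is
\[
\|f\|_*=\sup_{x\in S}|f(x)|/\omega(x),
\]
where $\omega$ is a positive width profile. The ball of radius $t$ around $\hat f$ is then the band $\hat f(x)\pm t\,\omega(x)$. We judge such sets by the criteria of \citet{SV}.

\begin{definition}[Validity and sharpness]
A random radius $R$ is \emph{$\tau$-valid} for a target $f$ at level $\alpha$ if $\PP(\|\hat f-f\|_*\le R)\ge1-\alpha-\tau$. It is \emph{$(\delta,\tau)$-sharp} if $\PP\{\|\hat f-f\|_*\le(1-\delta)R\}\le1-\alpha+\tau$.
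\end{definition}

Our bounds hold in finite samples without further assumptions. The next two conditions say when they vanish along a sequence of problems.

\subsection{Main assumption: Small influence}

Define the noise level $m$, which we take to be positive, and the influence $\iota$ by
\[
m=\big(\E\|\hat f-\bar f\|_*^2\big)^{1/2},\qquad
\iota=\sup_{\|h\|\le1}\|(\Phi^*\Phi+n\lambda)^{-1}h\|_* .
\]
Changing one outcome by one unit moves $\hat f$ by at most $\iota$. Since $\bar f-f_0=-n\lambda(\Phi^*\Phi+n\lambda)^{-1}f_0$, the largest bias over the unit ball of $H$ is
\[
\beta_\lambda=n\lambda\,\iota .
\]

\begin{assumption}[Small influence]\label{as:inf}
$\iota/m=o(\log^{-6}n)$.
\end{assumption}

Some such condition is unavoidable. If $k(X_1,X_1)=1$, $k(X_1,X_i)=0$ for $i>1$, and $\|f\|_*=|f(X_1)|$, then $\iota\asymp m$. The error is a multiple of $|\ep_1|$, whose law cannot be learned from one draw.

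\begin{example}[Undersmoothing]
Suppose that the worst case bias is at most of the order of the noise, $\beta_\lambda\lesssim m$. Then $\iota/m\lesssim1/(n\lambda)$. Assumption~\ref{as:inf} holds as soon as $n\lambda\gg\log^6n$, whatever the kernel and seminorm.
\end{example}

\begin{example}[Supremum norm and RKHS norm]
In both norms $\iota\le1/(n\lambda)$. For the supremum norm, averaging over the design gives $m^2\ge\us^2n^{-1}\tr\{K^2(K+n\lambda)^{-2}\}$. For the RKHS norm, $m^2\ge\us^2\tr\{K(K+n\lambda)^{-2}\}$, so one eigenvalue of $K$ of order $n\lambda$ already gives $\iota/m=O\{(n\lambda)^{-1/2}\}$. If $n\lambda\asymp1$ and a fixed fraction of the eigenvalues have order one, the same bound gives $\iota/m=O(n^{-1/2})$. Thus the effective dimension may be proportional to $n$.
\end{example}

\subsection{Additional assumption: A regular variance}

We use the companion kernel
\[
\tilde k=\frac1{2-k}=\sum_{j\ge0}\frac{k^j}{2^{j+1}} .
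\]
For $\psi:S\to\R$, let $\|\psi\|_{\mathrm M}$ be the least $c\ge0$ for which $\{c^2-\psi(x)\psi(x')\}\tilde k(x,x')$ is positive semidefinite. This is the operator norm of multiplication by $\psi$ on the RKHS of $\tilde k$, so the functions of finite norm form an algebra \citep[Chapter 5]{PR}. The algebra contains the constants. It also contains $H$, with $\|h\|_{\mathrm M}\le\sqrt2\|h\|$, because
\[
\frac{2\|h\|^2-h(x)h(x')}{2-k(x,x')}=\|h\|^2+\{\|h\|^2k(x,x')-h(x)h(x')\}\,\tilde k(x,x').
\]
For $L>1$, define the roughness of the variance function by
\[
\rr(L)=\inf_{a\in\R,\ \psi}\left\{\|\sigma^2-a-\psi\|_\infty+\frac{\|\psi\|_{\mathrm M}}{\log L}\right\}.
\]

\begin{assumption}[Regular variance]\label{as:var}
$\rr(\log^2n)\to0$.
\end{assumption}

\begin{example}[Variance functions]
A constant variance has $\rr=0$. If $\sigma^2$ is a constant plus an element of $H$ of bounded norm, then $\rr(L)=O(1/\log L)$. The same holds for binary outcomes, where $\sigma^2=f_0-f_0^2$. If $S$ is compact, $k$ is continuous, and $H$ separates points, then $\rr(L)\to0$ for every continuous $\sigma^2$, by the Stone--Weierstrass theorem.
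\end{example}

No other feature of the error laws has to vary regularly with $x$, and the procedure does not estimate the variance function.

\section{Confidence bands for any kernel}\label{sec:bands}

\subsection{This work: The tapered bootstrap}

Frequencies are measured by the matrix $G=I+(\tilde k(X_i,X_j))_{i,j\le n}$, with large eigenvalues playing the role of low frequencies. Let $\Pi_t$ be the projection on the eigenvectors of $G$ with eigenvalue at least $t$. Let $\theta(u)=\frac\pi2\sin^2(\frac{\pi u}2)$ for $u\in[0,1]$, with $\theta(u)=0$ for $u<0$ and $\theta(u)=\frac\pi2$ for $u>1$. Functions of a symmetric matrix act on its eigenvalues.

\begin{algorithm}[Tapered bootstrap]\label{alg}
Given the data, a level $\alpha\in(0,1)$, a threshold $L>1$, and an incremental factor $\delta\in(0,1/2)$:
\begin{enumerate}
\item Form the angle matrix $\Theta=\theta(\log_LG-2)$ and the residuals $\hat\ep=(I-\Pi_L)Y$.
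\item In each iteration, draw $g\sim\mathcal N(0,I_n)$ and set
\[
\ep^*=\cos(\Theta)\,Y+\sin(\Theta)\diag(\hat\ep)\,g .
\]
\item Let $\hat t$ be the $(1-\alpha)$-quantile of $\|\mathcal A\ep^*\|_*$ given the data.
\item Report the ball of radius $(1+\delta)\hat t$ around $\hat f$.
\end{enumerate}
\end{algorithm}

On eigenvalues above $L^3$, this is the Gaussian multiplier bootstrap. On eigenvalues below $L^2$, nothing is resampled. In between, the angle turns slowly on a logarithmic scale. The slow turn makes $\Theta$ nearly commute with the unknown variances. The extra cost over a multiplier bootstrap is one $n\times n$ eigendecomposition.

We also consider \emph{projected KRR}, in which $\mathcal A$ is replaced by $\mathcal A\Pi_{L^3}$ in the definitions of $\hat f$, $\bar f$, $m$, and $\hat t$.

\subsection{Main result: Consistency in every seminorm}

Let $\nu$ be the law of $\|\hat f-\bar f\|_*$, and let $\hat\nu$ be the law of the bootstrap statistic given the data.

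\begin{theorem}[Valid and sharp inference]\label{thm:main}
Let $n\ge n_0$ and $\log^2n\le L\le n$. For every kernel, design, regularization $\lambda>0$, and seminorm,
\[
\{\E W_2^2(\hat\nu,\nu)\}^{1/2}\le C\Delta\,m,
\]
where
\begin{enumerate}[label=(\alph*)]
\item for KRR, $\Delta=(\log n/L)^{1/4}+\rr(L)+L^3\iota/m$;
\item for projected KRR, $\Delta=(\log n/L)^{1/4}$.
\end{enumerate}
In both cases the radius $(1+\delta)\hat t$ is $\tau$-valid and $(2\delta,\tau)$-sharp for $\bar f$, with $\tau=C(\Delta/\delta)^{2/5}$. The same holds for $f_0$ after adding $\|\bar f-f_0\|_*/m$ to $\Delta$.
\end{theorem}

Under Assumptions~\ref{as:inf} and~\ref{as:var}, the choice $L=\log^2n$ gives $\Delta\to0$ in part (a). Then $\tau\to0$ for any fixed $\delta$, and for any $\delta\to0$ with $\delta\gg\Delta$. No term measures the size of $S$ or the complexity of the supremum.

\begin{remark}[The effect of projecting]\label{rem:proj}
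Part (b) needs neither assumption, so it allows arbitrary heteroscedasticity. Projection changes the bias by at most $4B\beta_\lambda L^3/(n\lambda)$ and increases $m$ by at most a constant factor. It is therefore a mild change when $n\lambda\gg L^3$. Part (a) concerns the unmodified estimator at any $\lambda$, and it covers the cases in which the error is not approximately Gaussian.
\end{remark}

\subsection{A bias allowance removes the influence condition}

When $B$ is known, the worst case bias can be added to the radius. Validity then needs neither undersmoothing nor small influence.

\begin{corollary}[Honest bands]\label{cor:honest}
Consider KRR with $n\ge n_0$ and $\log^{16}n\le n\lambda\le n$. Take $L=(n\lambda)^{1/8}$ and put $\Delta_0=(\log n/L)^{1/4}+\rr(L)$. For the target $f_0$, the radius $(1+\delta)(\hat t+B\beta_\lambda)$ is $\tau$-valid and $(2\delta,\tau')$-sharp, with
\[
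\tau=C\left(\frac{\Delta_0}{\delta}\right)^{2/5},\qquad
\tau'=C\left(\frac{\Delta_0+\beta_\lambda/m}{\delta}\right)^{2/5}.
\]
\end{corollary}

For instance, suppose that the variance is constant, $n\lambda\ge n^c$ for some $c>0$, and $\delta=1/\log n$. Then $\tau$ is polynomially small in $n$, uniformly over kernels, designs, and width profiles.

\section{Nonasymptotic rotation invariance}\label{sec:rot}

\subsection{Rotations of a product measure}

\begin{theorem}[Approximate rotation invariance]\label{thm:rot}
Let $d\ge2$ and $1\le b\le d$. Let $\zeta\in\R^d$ have independent coordinates with mean zero, variance one, and $|\zeta_i|\le b$. Let $A$ be a real anti-symmetric matrix, and suppose that
\[
\max\big\{1/d,\ 8b^2\rho(A)\sqrt{\log d}\big\}\le\eta\le1 .
\]
Then for every seminorm $N$ on $\R^d$, with $m=\LL{N(\zeta)}$,
\[
e^{-2\eta}m\le\LL{N(e^A\zeta)}\le e^{2\eta}m,
\qquad
W_2\{N(e^A\zeta),N(\zeta)\}\le11\sqrt\eta\,m .
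\]
\end{theorem}

The proof runs a Markov chain for one unit of time. Each coordinate is redrawn at the slow rate $\eta$, from its own law tilted in the direction of $A\zeta$. The tilts make the conditional mean of the chain follow the rotation. Their effects on the law of the chain cancel, because $\langle A\zeta,\zeta\rangle=0$. Jensen's inequality then compares $N(e^A\zeta)$ with $N(\zeta)$, and the inverse rotation gives the opposite comparison.

\begin{remark}[The logarithm is needed]
Let $n=r8^r$, and let $P$ average within consecutive blocks of length $r$ in $\R^n$. Take random signs $(\zeta,\zeta')\in\R^{2n}$, the matrix $A=\frac\pi2\left(\begin{smallmatrix}0&P\\-P&0\end{smallmatrix}\right)$, and $N(z,z')=\max_i|z_i|$. As $r\to\infty$, $\rho(A)\to0$ and $\rho(A)\sqrt{\log 2n}$ is bounded. The first half of the rotated vector is $(I-P)\zeta+P\zeta'$. With probability tending to one, some block has $\zeta=(1,-1,\dots,-1)$ and $\zeta'=(1,\dots,1)$. The rotation then raises the seminorm from $1$ to at least $3-2/r$.
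\end{remark}

\subsection{Application: Seminorms of the regression errors}

From now on $\sigma$ also denotes the matrix $\diag\{\sigma(X_i)\}$, and $\zeta=\sigma^{-1}\ep$. The vector $\cos(\Theta)\zeta+\sin(\Theta)g$ is the first half of a rotation of $(\zeta,g)$. The rows of $\Theta$ are short for a simple reason: $\Pi_t\preceq G/t$, and the diagonal of $G$ is bounded. This is why no assumption on eigenfunctions is needed.

\begin{proposition}[General tapered bootstrap]\label{prop:gen}
Let $n\ge n_0$ and $\log^2n\le L\le n$. Let $N$ be a seminorm on $\R^n$ and $m=\LL{N(\ep)}$. Let $\nu$ be the law of $N(\ep)$ and $\hat\nu$ the law of $N(\ep^*)$ given $Y$.
\begin{enumerate}[label=(\alph*)]
\item If $N(v)\le\iota|K^{1/2}v|$ for all $v$, then
$\{\E W_2^2(\hat\nu,\nu)\}^{1/2}\lesssim\{(\log n/L)^{1/4}+\rr(L)\}m+L^3\iota$.
\item If $N(v)=N(\Pi_{L^3}v)$ for all $v$, then
$\{\E W_2^2(\hat\nu,\nu)\}^{1/2}\lesssim(\log n/L)^{1/4}m$.
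\end{enumerate}
\end{proposition}

The vector $\ep^*$ depends on neither $\lambda$ nor the seminorm. The proposition therefore applies to any estimator that is a bounded linear function of $\sum_iY_ik(X_i,\cdot)$, such as kernel gradient descent. It also applies to a maximum over many values of $\lambda$.

\section{Set-valued data and preference data}\label{sec:data}

\subsection{Standard bootstraps can fail completely}

Each standard method calibrates the band by a quantile of $\|\mathcal Av\|_\infty$ for a simulated vector $v$. We consider three.
\begin{itemize}
\item \emph{Gaussian approximation:} $v$ is Gaussian with the true covariance of $\ep$.
\item \emph{Residual bootstrap:} the $v_i$ are drawn with replacement from the centered KRR residuals.
\item \emph{Wild bootstrap:} $v_i=\xi_i\{Y_i-\hat f(X_i)\}$. The multipliers $\xi_i$ are i.i.d.\ from any fixed sub-Gaussian law with mean zero and variance one, and may be centered at their average. Centered Gaussian multipliers give the bootstrap of \citet{SV}.
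\end{itemize}

\begin{proposition}[Coverage tending to zero]\label{prop:fail}
There is a countable family $S$ of finite sets, with the cosine kernel $k(x,x')=|x\cap x'|/\sqrt{|x||x'|}$, and a law for i.i.d.\ pairs $(X_i,Y_i)$, with the following properties. The eigenvalues of the covariance operator are proportional to $j^{-5/4}$, $f_0=0$, $|\ep_i|\le2$, and $\sigma^2\equiv1$. Take $\lambda=n^{-1/2}$. Along a sequence of sample sizes, with probabilities now including the design:
\begin{enumerate}[label=(\alph*)]
\item For each method above there is $c>0$ such that its critical value $t^\circ$, at any fixed level, satisfies $\PP\{\|\hat f-f_0\|_\infty\le(1+c)t^\circ\}\to0$.
\item Algorithm~\ref{alg} with $L=(n\lambda)^{1/8}$ and $\delta=1/\log n$ is $o(1)$-valid and $\{2\delta,o(1)\}$-sharp for $f_0$ in the supremum norm.
\end{enumerate}
\end{proposition}

The cause is a large number of items that are each seen once. No single one has much influence. The supremum, however, collects the items with the largest errors, and so it depends on the whole error distribution. The example meets the spectral and source conditions of \citet{SV}. It does not contradict their results, which for supremum critical values carry an additional anti-concentration term.

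\subsection{A test for match effects over all preferences}

In the school choice problem of \citet{SV}, assignments are produced by a lottery mechanism and are dependent across students. Because our results condition on the design, this dependence does no harm.

Suppose that students' rankings $p_i$ and potential outcomes are i.i.d., and that the assignments $D_i\in\{0,1\}$ are any function of all the rankings and an independent lottery. Take $X_i=(p_i,D_i)$, and let $f_0(p,D)$ be the mean potential outcome under $D$ at ranking $p$. Given the design, the errors are independent and centered. Assume the bounds of Section~\ref{sec:model}, and use the seminorm
\[
\|f\|_*=\max_{p,p'}\big|\{f(p,1)-f(p,0)\}-\{f(p',1)-f(p',0)\}\big| .
\]
The absence of match effects means $\|f_0\|_*=0$, and then $\|\hat f\|_*=\|\hat f-f_0\|_*$. By Corollary~\ref{cor:honest}, rejecting when $\|\hat f\|_*>(1+\delta)(\hat t+B\beta_\lambda)$ has size at most $\alpha+\tau$. The test ranges over all rankings, and neither their number nor the mechanism appears in the formula for $\tau$.

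\section{Discussion: Inference beyond Gaussian limits}

Sharp uniform inference for KRR does not require a Gaussian limit or a low effective dimension. A bounded kernel splits the noise into a part that is nearly observed and a part that is spread over many observations. Theorem~\ref{thm:rot} lets us replace the second part without disturbing the first.

The results have limits. We assume correct specification and bounded errors. Sharpness is up to an incremental factor, and we do not claim exact coverage at $\delta=0$. The exponents are not optimized, and for unprojected KRR with a nonconstant variance our bound decays only logarithmically. We do not know whether Assumption~\ref{as:var} can be dropped for that estimator. Finally, each bootstrap draw requires evaluating the seminorm, which can be a hard optimization problem when $S$ is very large.

\appendix

\section{Technical lemmas}

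Besides Hoeffding's inequality and the Berry--Esseen theorem, we use three known results.

\begin{lemma}[Convex Poincar\'e inequality; {\citealp[Theorem 3.17]{BLM}}]\label{lem:poinc}
If $z_1,\dots,z_n\in[-b,b]$ are independent and $F$ is convex and $s$-Lipschitz for $|\cdot|$, then $\Var F(z)\le4b^2s^2$.
\end{lemma}

\begin{lemma}[Matrix Hoeffding inequality; {\citealp[Theorem 1.3]{Tropp}}]\label{lem:tropp}
Let $Z_i$ be independent, centered, symmetric $n\times n$ matrices with $Z_i^2\preceq V_i^2$ for fixed symmetric $V_i$. With $v=\|\sum_iV_i^2\|_\op$, we have $\PP(\|\sum_iZ_i\|_\op\ge t)\le2ne^{-t^2/(8v)}$.
\end{lemma}

\begin{lemma}[Square roots; {\citealp[Theorem X.1.1]{Bhatia}}]\label{lem:sqrt}
For positive semidefinite matrices, $\|\Sigma_1^{1/2}-\Sigma_2^{1/2}\|_\op\le\|\Sigma_1-\Sigma_2\|_\op^{1/2}$.
\end{lemma}

\section{Rotation invariance}

\paragraph{Notation.} Let $\mu=\otimes_i\mu_i$ be the law of $\zeta$ on $\Omega=[-b,b]^d$. Write $z^{i,y}$ for $z$ with its $i$th coordinate replaced by $y$. A seminorm is the supremum of the linear forms $\langle t,\cdot\rangle$ that it dominates. Each such form has $|t|^2=\E\langle t,\zeta\rangle^2\le m^2$. Hence
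\begin{equation}\label{eq:lip}
N(v)\le m|v|\qquad\text{for all }v .
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:rot}]
Write $\rho=\rho(A)$ and $U=e^A$. The hypothesis gives $b\rho\le b^2\rho\le1/6$.
\begin{enumerate}
\item \emph{The chain.} Let $h_i(z)$ be $(Az)_i$ clipped to $[-\eta/b,\eta/b]$, and let $w(z)=h(z)-Az$. Since $A_{ii}=0$, $h_i(z)$ does not depend on $z_i$. The measure $\{1+h_i(z)y/\eta\}\mu_i(dy)$ is nonnegative and has mass one. Give each coordinate an independent Poisson clock of rate $\eta$. When clock $i$ rings in state $z$, redraw coordinate $i$ from that measure. This defines a Markov chain $(Z_t)$ on $\Omega$ with the bounded generator
\[
\mathcal LF(z)=\sum_i\int\{F(z^{i,y})-F(z)\}\{\eta+h_i(z)y\}\,\mu_i(dy).
\]
Start it at $Z_0=\zeta$.

\item \emph{Clipping is rare.} Let $\Omega_0=\{z:w(z)\ne0\}$. Hoeffding's inequality gives
\[
\mu(\Omega_0)\le2d\exp\{-\eta^2/(2b^4\rho^2)\}\le2d^{-31}.
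\]
On $\Omega$ we have $|w(z)|\le|Az|\le b\rho d\le d$ and $|\langle w(z),z\rangle|\le b^2\rho d^{3/2}\le d^{3/2}/6$.

\item \emph{The law barely moves.} Let $F$ be bounded. If $y\sim\mu_i$ is independent of $\zeta$, then $\zeta^{i,y}\sim\mu$ and $h_i(\zeta^{i,y})=h_i(\zeta)$. Therefore
\[
\E\int F(\zeta^{i,y})\{\eta+h_i(\zeta)y\}\mu_i(dy)=\E\big[F(\zeta)\{\eta+h_i(\zeta)\zeta_i\}\big].
\]
Subtract $\eta\,\E F(\zeta)$, sum over $i$, and use $\langle A\zeta,\zeta\rangle=0$:
\[
\E\mathcal LF(\zeta)=\E\{F(\zeta)\langle h(\zeta),\zeta\rangle\}=\E\{F(\zeta)\langle w(\zeta),\zeta\rangle\}.
\]
By step 2 this is at most $d^{-29}\|F\|_\infty$ in absolute value. Now $\E F(Z_t)-\E F(\zeta)=\int_0^t\E(\mathcal Le^{s\mathcal L}F)(\zeta)\,ds$ and $\|e^{s\mathcal L}F\|_\infty\le\|F\|_\infty$. So for $t\le1$ the law of $Z_t$ is within $d^{-29}$ of $\mu$ in total variation. In particular $\PP(Z_t\in\Omega_0)\le d^{-28}$.

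Put $\epsilon=d^{-13}$, so that $4\epsilon\le\eta$. By \eqref{eq:lip}, $0\le N\le md^{3/2}$ on $\Omega$. A maximal coupling gives
\begin{equation}\label{eq:stat}
W_2\{N(Z_1),N(\zeta)\}\le\epsilon m,\qquad\text{and so}\qquad\LL{N(Z_1)}\le(1+\epsilon)m .
\end{equation}

\item \emph{The mean rotates.} Since $\mu_i$ has mean zero and variance one,
\[
\int(y-z_i)\{\eta+h_i(z)y\}\mu_i(dy)=h_i(z)-\eta z_i .
\]
Thus $u(t)=\E(Z_t\mid\zeta)$ solves $u'=(A-\eta)u+\E\{w(Z_t)\mid\zeta\}$, and
\[
\E(Z_1\mid\zeta)=e^{-\eta}U\zeta+R,\qquad R=\int_0^1e^{(1-t)(A-\eta)}\,\E\{w(Z_t)\mid\zeta\}\,dt .
\]
The matrix in the integral is a contraction. By steps 2 and 3, $\LL{|R|}\le d\cdot d^{-14}=\epsilon$. Set $J=N\{\E(Z_1\mid\zeta)\}$. Jensen's inequality and \eqref{eq:lip} give
\begin{equation}\label{eq:jensen}
0\le J\le\E\{N(Z_1)\mid\zeta\},\qquad\LL{J-e^{-\eta}N(U\zeta)}\le\epsilon m .
\end{equation}

\item \emph{Second moments.} Let $m'=\LL{N(U\zeta)}$. By \eqref{eq:stat} and \eqref{eq:jensen}, $e^{-\eta}m'\le(1+2\epsilon)m$, so $m'\le e^{2\eta}m$. This holds for every seminorm and every matrix satisfying the hypothesis. Applied to $N\circ U$ and $-A$, it gives $m\le e^{2\eta}m'$.

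\item \emph{Distributions.} Step 5 shows that Jensen's inequality was almost an equality. Indeed, $\LL J\ge(e^{-3\eta}-\epsilon)m\ge(1-4\eta)m$, so $\E J^2\ge(1-8\eta)m^2$. Also $\E N(Z_1)^2\le(1+\eta)m^2$ by \eqref{eq:stat}, and $\E\{N(Z_1)J\}\ge\E J^2$ by \eqref{eq:jensen}. Hence
\[
\E\{N(Z_1)-J\}^2\le\E N(Z_1)^2-\E J^2\le9\eta m^2 .
\]
Pass from $N(\zeta)$ to $N(Z_1)$, then to $J$, then to $e^{-\eta}N(U\zeta)$, and then to $N(U\zeta)$. The total distance is at most $(\epsilon+3\sqrt\eta+\epsilon+e^2\eta)m\le11\sqrt\eta\,m$. \qedhere
\end{enumerate}
\end{proof}

\paragraph{Two consequences.} The first adds Gaussian coordinates. The second controls linear perturbations in an arbitrary seminorm.

\begin{lemma}[Mixing and domination]\label{lem:two}
Let $n\ge n_0$, let $\zeta=\sigma^{-1}\ep$, and let $g\sim\mathcal N(0,I_n)$ be independent of $\zeta$. Let $N$ be a seminorm on $\R^n$ and $m=\LL{N(\zeta)}$.
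\begin{enumerate}[label=(\alph*)]
\item If $\Lambda$ is symmetric and $\rho(\Lambda)\le3/L$, where $\log^2n\le L\le n$, then
\[
W_2\big[N\{\cos(\Lambda)\zeta+\sin(\Lambda)g\},N(\zeta)\big]\lesssim(\log n/L)^{1/4}m .
\]
\item For every $n\times n$ matrix $M$ and for $\xi\in\{\zeta,g\}$,
\[
\LL{N(M\xi)}\lesssim\{\|M\|_\op+\rho(M)\log^{3/2}n\}\,m .
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\tilde g_i$ be $g_i\mathbf 1\{|g_i|\le4\sqrt{\log n}\}$ rescaled to unit variance. Then $\LL{|g-\tilde g|}\lesssim1/n$. By \eqref{eq:lip}, replacing $g$ with $\tilde g$ costs $O(m/n)$ in (a) and $O(\|M\|_\op m/n)$ in (b). For $n\ge n_0$, all coordinates of $\zeta$ and $\tilde g$ are bounded by $b=5\sqrt{\log n}$. We apply Theorem~\ref{thm:rot} with $d=2n$ to the seminorm $(z,z')\mapsto N(z)$.

For (a), take $A=\left(\begin{smallmatrix}0&\Lambda\\-\Lambda&0\end{smallmatrix}\right)$. The first half of $e^A(\zeta,\tilde g)$ is $\cos(\Lambda)\zeta+\sin(\Lambda)\tilde g$. We may take $\eta=C\log^{3/2}n/L$, which lies in $[1/d,1]$ for $n\ge n_0$. Since $L\ge\log^2n$, we have $\sqrt\eta\lesssim(\log n/L)^{1/4}$.

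For (b), scale $M$ so that $\|M\|_\op+4\pi b^2\rho(M)\sqrt{\log d}=1$. Write its singular value decomposition as $M=Q\sin(\Lambda)V^\top$, with $\Lambda$ diagonal and $0\preceq\Lambda\preceq\frac\pi2I$. Put $M'=Q\Lambda V^\top$. Since $\Lambda^2\preceq(\pi/2)^2\sin^2\Lambda$, we have $\rho(M')\le\frac\pi2\rho(M)$. So $A=\left(\begin{smallmatrix}0&M'\\-M'^\top&0\end{smallmatrix}\right)$ satisfies the hypothesis with $\eta=1$. Let $\xi'$ be $\tilde g$ or an independent copy of $\zeta$. The first half of $e^A(\zeta,\xi')$ is $Q\cos(\Lambda)Q^\top\zeta+M\xi'$. Averaging over $\zeta$ by Jensen's inequality,
\[
\LL{N(M\xi')}\le\LL{N\{Q\cos(\Lambda)Q^\top\zeta+M\xi'\}}\le e^2m. \qedhere
\]
\end{proof}

\section{The tapered bootstrap}

\paragraph{Overview.} We show that the taper nearly commutes with $\sigma$, and that the redrawn part has nearly the right covariance. We then pass from $\ep^*$ to a rotation of the errors, one approximation at a time.

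\paragraph{Properties of $G$.} The series for $\tilde k$ and the Schur product theorem give $K\preceq4G$. Also $G_{ii}\le2$ and $\Pi_t\preceq G/t$. The vector $u=(I-\Pi_t)\Phi f_0$ satisfies $|u|^2=\langle\Phi^*u,f_0\rangle\le B|K^{1/2}u|\le2B\sqrt t\,|u|$. Hence
\begin{equation}\label{eq:G}
(\Pi_t)_{ii}\le2/t,\qquad\|K^{1/2}(I-\Pi_t)\|_\op\le2\sqrt t,\qquad|(I-\Pi_t)\Phi f_0|\le2B\sqrt t .
\end{equation}
Consequently, a symmetric matrix $M$ with $M=\Pi_{L^2}M$ has
\begin{equation}\label{eq:rows}
\rho(M)\le\sqrt2\,\|M\|_\op/L .
\end{equation}
This applies to $\Theta$, $\sin\Theta$, and $I-\cos\Theta$. Note also that $\cos\Theta=(I-\Pi_{L^3})\cos\Theta$.

\begin{lemma}[Near commutation]\label{lem:comm}
For $Q\in\{I-\cos\Theta,\ \sin\Theta\}$, we have $\|[Q,\sigma]\|_\op\lesssim\rr(L)$ and $\rho([Q,\sigma])\lesssim1/L$.
\end{lemma}

\begin{proof}
The second bound follows from \eqref{eq:rows}, since $\sigma$ is diagonal and bounded. For the first, let $\|\psi\|_{\mathrm M}=c<\infty$ and $D=\diag\{\psi(X_i)\}$.
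\begin{enumerate}
\item The definition of $c$ gives $D(G-I)D\preceq c^2(G-I)$, and its diagonal gives $D^2\preceq c^2I$. So $DGD\preceq c^2G$, that is, $\|G^{1/2}DG^{-1/2}\|_\op\le c$. By transposition, $\|G^{-1/2}DG^{1/2}\|_\op\le c$.

\item The function $z\mapsto G^zDG^{-z}$ is entire, and its norm depends only on $\operatorname{Re}z$. By step 1 and the three lines theorem, the norm is at most $c$ for $|\operatorname{Re}z|\le1/2$. Cauchy's estimate for the derivative at zero gives $\|[\log G,D]\|_\op\le2c$. With $\Gamma=\log_LG-2$, it follows that
\[
\|[e^{it\Gamma},D]\|_\op\le|t|\,\|[\Gamma,D]\|_\op\le2c|t|/\log L .
\]

\item We have $Q=\varphi(\Gamma)$, where $\varphi(0)=0$ and $\varphi'$ is Lipschitz with compact support. So $\varphi'(u)=\int\chi(t)e^{itu}dt$ for an integrable $\chi$, and $\varphi(\Gamma)=\int\chi(t)(e^{it\Gamma}-I)/(it)\,dt$. By step 2, $\|[Q,D]\|_\op\lesssim c/\log L$. Constants commute with $Q$, and $\|Q\|_\op\le1$. Optimizing over $a$ and $\psi$ therefore gives $\|[Q,\sigma^2]\|_\op\lesssim\rr(L)$.

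\item The matrix $M=[Q,\sigma]$ solves $\sigma M+M\sigma=[Q,\sigma^2]$. Hence $M=\int_0^\infty e^{-t\sigma}[Q,\sigma^2]e^{-t\sigma}dt$, and $\|M\|_\op\le\|[Q,\sigma^2]\|_\op/(2\us)$. \qedhere
\end{enumerate}
\end{proof}

\begin{lemma}[Covariance of the redrawn part]\label{lem:cov}
Let $\hat\Sigma=\sin(\Theta)\diag(\hat\ep)^2\sin(\Theta)$ and $\Sigma=\sin(\Theta)\sigma^2\sin(\Theta)$. If $n\ge n_0$ and $L\ge\log^2n$, then $\E\|\hat\Sigma-\Sigma\|_\op\lesssim(\log n/L)^{1/2}$.
\end{lemma}

\begin{proof}
Let $s_i$ be the columns of $\sin\Theta$, so that $|s_i|^2\le2/L^2$ and $\sum_is_is_i^\top\preceq I$. Put $\Sigma'=\sum_i\ep_i^2s_is_i^\top$. Lemma~\ref{lem:tropp} with $V_i=\bar\sigma^2s_is_i^\top$ gives $\E\|\Sigma'-\Sigma\|_\op\lesssim\sqrt{\log n}/L$.

Next, $\hat\ep-\ep=-\Pi_L\ep+u$ with $u=(I-\Pi_L)\Phi f_0$. Bound the contribution of $u$ by its Frobenius norm:
\[
\kappa:=\|\sin(\Theta)\diag(\hat\ep-\ep)\|_\op\le\max_i|(\Pi_L\ep)_i|+\sqrt2\,|u|/L .
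\]
By \eqref{eq:G} and Hoeffding's inequality, $\E\kappa^2\lesssim\log n/L$. Finally, $\|\hat\Sigma-\Sigma'\|_\op\le2\bar\sigma\kappa+\kappa^2$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:gen}]
Let $N_\sigma(z)=N(\sigma z)$, so that $m=\LL{N_\sigma(\zeta)}$. Lemma~\ref{lem:two}(b), applied to $N_\sigma$ and $\sigma^{-1}M$, gives
\begin{equation}\label{eq:dom}
\LL{N(M\xi)}\lesssim\{\|M\|_\op+\rho(M)\log^{3/2}n\}\,m,\qquad\xi\in\{\zeta,g\},
\end{equation}
for every fixed $M$. The quantity $(\E W_2^2)^{1/2}$ satisfies the triangle inequality on random laws. For part (a), we add the costs of five replacements.
\begin{enumerate}
\item \emph{Remove the signal.} By \eqref{eq:G},
\[
N\{\cos(\Theta)\Phi f_0\}\le2\iota L^{3/2}|(I-\Pi_{L^3})\Phi f_0|\le4BL^3\iota .
\]
At this cost, $\hat\nu$ becomes the law of $N\{\cos(\Theta)\ep+\hat\Sigma^{1/2}g\}$ given $\ep$.

\item \emph{Correct the covariance.} The matrix $M=\hat\Sigma^{1/2}-\Sigma^{1/2}$ satisfies \eqref{eq:rows} and is independent of $g$. By \eqref{eq:dom}, $\E\{N(Mg)^2\mid\ep\}\lesssim\|M\|_\op^2m^2$. By Lemmas~\ref{lem:sqrt} and~\ref{lem:cov}, replacing $\hat\Sigma$ with $\Sigma$ costs $O\{(\log n/L)^{1/4}m\}$. We arrive at the law, given $\ep$, of
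\[
F(\ep,g)=N\{\cos(\Theta)\ep+\sin(\Theta)\sigma g\}.
\]

\item \emph{Remove the conditioning.} For fixed $g$, $F$ is convex in $\ep$, and it is $2\iota L^{3/2}$-Lipschitz by \eqref{eq:G}. Let $\ep'$ be an independent copy of $\ep$. Given $\ep$, the pair $F(\ep,g)$, $F(\ep',g)$ couples the conditional law of $F$ with its unconditional law. By Lemma~\ref{lem:poinc},
\[
\E\{F(\ep,g)-F(\ep',g)\}^2=2\,\E\Var(F\mid g)\lesssim L^3\iota^2 .
\]

\item \emph{Move the variances outside.} We have
\[
\cos(\Theta)\sigma\zeta+\sin(\Theta)\sigma g=\sigma\{\cos(\Theta)\zeta+\sin(\Theta)g\}-[I-\cos\Theta,\sigma]\zeta+[\sin\Theta,\sigma]g .
\]
By Lemma~\ref{lem:comm} and \eqref{eq:dom}, dropping the commutators costs $O[\{\rr(L)+\log^{3/2}n/L\}m]$. Here $\log^{3/2}n/L\le(\log n/L)^{1/4}$.

\item \emph{Rotate back.} What is left is $N_\sigma\{\cos(\Theta)\zeta+\sin(\Theta)g\}$. By \eqref{eq:rows}, $\rho(\Theta)\le3/L$. Lemma~\ref{lem:two}(a) replaces this variable with $N_\sigma(\zeta)=N(\ep)$ at cost $O\{(\log n/L)^{1/4}m\}$.
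\end{enumerate}

For part (b), note that $\Pi_{L^3}\cos\Theta=0$ and $\Pi_{L^3}\sin\Theta=\Pi_{L^3}$. So step 1 costs nothing, and step 2 ends at $N_\sigma(g)$. Let the columns of $V$ be an orthonormal basis for the range of $\Pi_{L^3}$. Let $P=\sigma V(V^\top\sigma^2V)^{-1}V^\top\sigma$ be the projection on the range of $\sigma V$. Then $\Pi_{L^3}\sigma(I-P)=0$, so
\begin{equation}\label{eq:P}
N_\sigma(z)=N_\sigma(Pz),\qquad P_{ii}\le2(\bar\sigma/\us)^2/L^3 .
\end{equation}
For $n\ge n_0$, Lemma~\ref{lem:two}(a) applies with $\Lambda=\frac\pi2P$. It compares $N_\sigma(\zeta)$ with $N_\sigma\{(I-P)\zeta+Pg\}=N_\sigma(g)$, as required.
\end{proof}

\section{Validity and sharpness}

\paragraph{Overview.} A Wasserstein bound controls quantiles up to a small multiple of $m$. To turn this into a small relative error, we check that the statistic is rarely much smaller than $m$. Throughout, $T=N(\ep)=N_\sigma(\zeta)$ and $a=\max_iN_\sigma(e_i)$, where $e_i$ are the coordinate vectors.

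\begin{lemma}[Small values are rare]\label{lem:small}
For $\gamma>0$, $\PP(T\le\gamma m)\lesssim(\gamma+a/m)^{2/3}$.
\end{lemma}

\begin{proof}
We may assume $\gamma\le1/2$. Let $s=\sup_{|z|\le1}N_\sigma(z)$. Lemma~\ref{lem:poinc} gives $\Var T\lesssim s^2$. If $\Var T\le m^2/4$, then $\E T\ge\sqrt3m/2$, and Chebyshev's inequality gives $\PP(T\le\gamma m)\lesssim s^2/m^2$. Otherwise this bound is trivial.

There is also a vector $t$ with $|t|=s$ and $|\langle t,\cdot\rangle|\le N_\sigma$. Its entries are at most $a$ in absolute value. By the Berry--Esseen theorem,
\[
\PP(T\le\gamma m)\le\PP(|\langle t,\zeta\rangle|\le\gamma m)\lesssim(\gamma m+a)/s .
\]
Take the geometric mean of the two bounds with weights $1/3$ and $2/3$.
\end{proof}

\begin{lemma}[Coverage]\label{lem:cover}
Suppose that $\E W_2^2(\hat\nu,\nu)\le\Delta^2m^2$ and $a\le\Delta m$. Let $T'$ be a real function of the data with $|T'-T|\le\Delta m$. For $\delta\in(0,1)$ and $\tau=C(\Delta/\delta)^{2/5}$,
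\[
\PP\{T'\le(1+\delta)\hat t\}\ge1-\alpha-\tau,\qquad\PP\{T'\le(1-\delta)\hat t\}\le1-\alpha+\tau .
\]
\end{lemma}

\begin{proof}
We may assume $\Delta<\delta$. Set $\gamma=(\Delta/\delta)^{3/5}$, $u=\delta\gamma/2$, and $\kappa=2\Delta/u=4(\Delta/\delta)^{2/5}$. Let $\nu'$ be the law of $T'$ and let $q$ be its lower quantile function, with $q(p)=-\infty$ for $p\le0$ and $q(p)=\infty$ for $p>1$.
\begin{enumerate}
\item We have $\E W_2^2(\hat\nu,\nu')\le4\Delta^2m^2$. By Markov's inequality, $W_2^2(\hat\nu,\nu')\le\kappa u^2m^2$ with probability at least $1-\kappa$. On that event, $\hat\nu$ and $\nu'$ can be coupled to differ by more than $um$ with probability at most $\kappa$. Hence, on that event,
\[
q(1-\alpha-\kappa)-um\le\hat t\le q(1-\alpha+\kappa)+um .
\]
The outer terms are not random. It follows that
\[
\PP(T'\le\hat t+um)\ge1-\alpha-2\kappa,\qquad\PP(T'<\hat t-um)\le1-\alpha+2\kappa .
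\]

\item Suppose that $T'>\gamma m$. If $T'>(1+\delta)\hat t$, then $T'-\hat t>\delta T'/(1+\delta)>um$. If $T'\le(1-\delta)\hat t$, then $\hat t-T'\ge\delta\hat t>um$. So both claims hold with error $2\kappa+\PP(T'\le\gamma m)$. By Lemma~\ref{lem:small} and $\Delta\le\gamma$, the last probability is $O(\gamma^{2/3})$. \qedhere
\end{enumerate}
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main} and Remark~\ref{rem:proj}]
For (a), take $N(v)=\|\mathcal Av\|_*$. Then $N(v)\le\iota\|\Phi^*v\|=\iota|K^{1/2}v|$, and in particular $a\le\bar\sigma\iota$. For (b), take $N(v)=\|\mathcal A\Pi_{L^3}v\|_*$. Then $a\lesssim L^{-3/2}m$ by \eqref{eq:lip} and \eqref{eq:P}. In both cases Proposition~\ref{prop:gen} gives the Wasserstein bound, and $a\lesssim\Delta m$.

Apply Lemma~\ref{lem:cover} with $T'=T$ for the target $\bar f$. For the target $f_0$, take $T'=\|\hat f-f_0\|_*$, which is within $\|\bar f-f_0\|_*$ of $T$. Sharpness follows because $(1-2\delta)(1+\delta)\le1-\delta$.

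For the remark, \eqref{eq:G} gives $\|\mathcal A(I-\Pi_{L^3})\Phi f_0\|_*\le4BL^3\iota$. The bound on the noise level is \eqref{eq:dom}, for the seminorm of part (a), with $M=\Pi_{L^3}\sigma$ and $\xi=\zeta$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:honest}]
We may assume $\Delta_0<\delta$. Since $\|\hat f-f_0\|_*$ is within $B\beta_\lambda$ of $T$, the band covers whenever $T\le(1+\delta)\hat t+\delta B\beta_\lambda$. If $\beta_\lambda\ge Lm$, Chebyshev's inequality bounds the failure probability by $(\delta BL)^{-2}\lesssim(\Delta_0/\delta)^{2/5}$. If $\beta_\lambda<Lm$, then $L^3\iota/m\le L^4/(n\lambda)=L^{-4}\le\Delta_0$, and Theorem~\ref{thm:main}(a) gives validity.

If the band still covers after shrinking by the factor $1-2\delta$, then $T-2B\beta_\lambda\le(1-\delta)\hat t$. Apply Lemma~\ref{lem:cover} with $T'=T-2B\beta_\lambda$, noting that $L^3\iota\le\beta_\lambda$.
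\end{proof}

\section{Failure of standard bootstraps}

\begin{proof}[Proof of Proposition~\ref{prop:fail}]
\begin{enumerate}
\item \emph{Construction.} Let $X=\{j\}$ with probability $p_j\propto j^{-5/4}$, for $j\ge1$. Choose integers $n_1\ge2$ and $n_{r+1}\ge e^{n_r}$. Put
\[
J_r=\lceil n_r^{3/2}\rceil,\qquad M_r=n_r\sum_{j\ge J_r}p_j\asymp n_r^{5/8},\qquad q_r=\lceil M_r/5\rceil .
\]
A set of \emph{level $r$} consists of $q_r$ integers, each at least $J_r$. Let $S$ contain the singletons and the sets of every level. Then $H$ is a copy of $\ell^2$, and the covariance operator is $\diag(p_j)$.

Let $Y=\ep$. Given $X=\{1\}$, $\ep$ is a random sign. Otherwise $\ep=2$ with probability $1/5$ and $\ep=-1/2$ with probability $4/5$. Both laws have mean zero and variance one. If item $j$ occurs $c_j$ times in the sample, then
\[
(\mathcal Av)(x)=\frac1{\sqrt{|x|}}\sum_{j\in x}\vartheta_j(v),\qquad\vartheta_j(v)=\frac1{c_j+n\lambda}\sum_{i:X_i=\{j\}}v_i .
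\]

\item \emph{The design.} Take $n=n_r$ and drop the index $r$ from $J$, $M$, and $q$. Call an observation \emph{rare} if its item is at least $J$. With probability tending to one, no item reaches $J_{r+1}$, and there are $M\{1+o(1)\}$ rare observations. Their items are also distinct with probability tending to one, because $n^2\sum_{j\ge J}p_j^2\asymp n^{-1/4}$. We work on these events.

\item \emph{Only level $r$ matters.} Let $v$ be $\ep$ or one of the simulated vectors. The residuals are bounded by $4$. So each $\vartheta_j(v)$ is conditionally sub-Gaussian, with parameter of order at most $\sqrt{c_j}/(c_j+n\lambda)\le n^{-1/4}$. Centering the multipliers changes all the $v_i$, and hence all the $\vartheta_j$, by $O_p(n^{-1/2})$. At most $n$ of the $\vartheta_j$ are nonzero, so
\[
\max_j|\vartheta_j(v)|=O_p(n^{-1/4}\sqrt{\log n}).
\]
Singletons and sets of lower level have at most $\log n$ elements, so they contribute $O_p(n^{-1/4}\log n)$. Sets of higher level contribute zero. A set of level $r$ can contain any $q$ or fewer of the rare items, padded with unobserved ones. Put $a_n=M/\{(1+n\lambda)\sqrt q\}\asymp n^{-3/16}$. Then
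\begin{equation}\label{eq:top}
\frac{\|\mathcal Av\|_\infty}{a_n}=\max_I\frac1M\Big|\sum_{i\in I}v_i\Big|+o_p(1),
\end{equation}
where $I$ ranges over sets of at most $q$ rare observations.

\item \emph{The true error.} There are $M\{1/5+o_p(1)\}$ rare observations with $\ep_i=2$. Choosing $I$ among them shows that \eqref{eq:top} is at least $2/5-o_p(1)$ for $v=\ep$.

\item \emph{The simulated error.} For either sign and every $I$,
\[
\pm\sum_{i\in I}v_i\le\tfrac34q+\sum_{i\text{ rare}}(\pm v_i-\tfrac34)_+ .
\]
By step 3, the residuals are uniformly within $o_p(1)$ of the errors. By the law of large numbers, the right side divided by $M$ therefore converges in probability to $\frac3{20}+\E(\pm V-\frac34)_+$. Here $V$ is standard normal for the Gaussian approximation. It has the pooled law of the errors for the residual bootstrap. For the wild bootstrap, $V=\xi\ep$, where $\xi$ is independent of $\ep$ and $\ep$ has the law on $\{2,-1/2\}$. In each case $V$ has mean zero and variance one.

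For real $y$ we have $(y-\frac34)_+\le(y+\frac12)^2/5$, with equality only at $y\in\{2,-1/2\}$. Hence
\[
\tfrac3{20}+\E(\pm V-\tfrac34)_+\le\tfrac3{20}+\tfrac14=\tfrac25,
\]
and the inequality is strict unless $\pm V\in\{2,-1/2\}$ almost surely. That is false for a normal variable. It is false for the pooled law, which has atoms at $\pm1$. For the wild bootstrap it would force $\pm\xi\in\{1,-1/4\}\cap\{-4,1\}$, contradicting $\E\xi=0$.

So \eqref{eq:top} is at most $2/5-c'+o_p(1)$ for some $c'>0$. By Markov's inequality, the same bound holds for any fixed quantile given the data. Together with step 4, this proves (a).

\item \emph{The tapered bootstrap.} Here $\bar f=f_0$, $\rr=0$, $\iota\le n^{-1/2}$, and $L=n^{1/16}$. By step 4, $m\gtrsim n^{-3/16}$ on design events of probability tending to one. So $L^3\iota/m\lesssim n^{-1/8}$, and Theorem~\ref{thm:main}(a) proves (b). \qedhere
\end{enumerate}
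\end{proof}

\end{document}
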